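# Conjugate-Gradient Rayleigh-Quotient Minimization Is Accelerated: Globally for $Ax=\lambda x$, and Simultaneously near the Solution for $Ax=\lambda Bx$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nonasymptotic rates of conjugate-gradient order are proved for Fletcher-Reeves minimization of the Rayleigh quotient with exact line searches. For $B=I$, the restarted single-vector iteration converges to the smallest eigenvalue from every nondeficient start, provided it also restarts when the optimal step is not positive and finite. With a suitable restart period, its step count is within the square root of a logarithm of the Lanczos bound. For arbitrary positive definite $B$, we treat a simultaneous iteration with Ritz restarts in which each column is kept $B$-orthogonal to the others. In an explicit neighborhood of the solution, $O(\sqrt\kappa)$ steps per column halve the eigenvalue error, where the bound for gradient iteration is $O(\kappa)$. For the error of the whole block, neither $\kappa$ nor the neighborhood depends on gaps between the wanted eigenvalues. An example shows that the iteration can be unstable without the orthogonality constraint.

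## I. INTRODUCTION

Consider the problem

$$Ax=\lambda Bx, \tag{1}$$

with $A$ real symmetric, $B$ symmetric positive definite, and eigenvalues $\lambda_1\le\dots\le\lambda_n$. Longsine and McCormick [1] proposed to find the $p$ lowest eigenpairs, without factorizations, by minimizing the Rayleigh quotient of each column of a block and applying Ritz projections. For their gradient method they proved global convergence of the first column when $B=I$. They also obtained an asymptotic rate for the $j$th column, governed mainly by

$$\kappa_j=K\,\frac{\lambda_n-\lambda_j}{\lambda_{p+1}-\lambda_j}, \tag{2}$$

where $K$ is the condition number of $B$.

The method they expected to be most efficient was a different one, SIRQIT-CG. It applies the Fletcher-Reeves recurrence [2], [3] to each column and restarts after each Ritz projection. They gave no theory for it. Closely related schemes are used in electronic structure computation [4], [5] and lattice field theory [6]. One expects such methods to replace $\kappa_j$ by $\sqrt{\kappa_j}$.

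The accelerated estimates known to us for conjugate-gradient eigensolvers are asymptotic [7], [8]; see [9], [10] for the locally optimal variants. The nonasymptotic and cluster-robust bounds of [11], [12] are of gradient order. Accelerated bounds have been proved for specially designed single-vector momentum methods [13], [14], which use spectral parameters and a close start (cf. the discussion in [15]). General optimization theory does not supply the missing rate, since the classical nonlinear conjugate-gradient methods need not be accelerated even on convex functions [16], and Fletcher-Reeves can take long sequences of tiny steps [17].

We prove three results.

1. **A global rate for $B=I$** (Theorem 1). Suppose the unit starting vector has a component of size $c>0$ along a lowest eigenvector. With a suitable restart period and a safeguard on the sign of the step, single-vector Fletcher-Reeves reaches eigenvalue error $\varepsilon$ in $O\big((\Delta/\varepsilon)^{1/2}\ell^{3/2}\big)$ steps. Here $\Delta=\lambda_n-\lambda_1$ and $\ell=\log(2\Delta/(c\varepsilon))$. No eigenvalue gap is needed. The Lanczos bound has $\ell$ in place of $\ell^{3/2}$; see [18], and [19] for lower bounds.

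2. **An explicit local rate for every $B$** (Theorem 2). If the initial eigenvalue error is at most $10^{-4}(\lambda_2-\lambda_1)/K$, the single-vector iteration converges at a rate of conjugate-gradient order, with or without restarts.

3. **A simultaneous rate for every $B$** (Theorem 3). Let each column be kept $B$-orthogonal to the others. Suppose the total Ritz error is a small fixed fraction of both $\lambda_{j+1}-\lambda_j$ and $(\lambda_{p+1}-\lambda_j)/K$. Then $\lceil3\sqrt{\kappa_j}\,\rceil$ steps per column halve the sum of the first $j$ Ritz errors.

The proofs rest on exact scalar recurrences for the nonlinear iteration. The formula for the length of the Fletcher-Reeves direction is classical [20]. Lemmas 3 and 5 are nonlinear counterparts of the error-norm relations of Hestenes and Stiefel [21]. That orthogonality between neighboring steps suffices for such relations is known from finite-precision analysis [22]. Obtaining acceleration from sufficient descent and orthogonality to a weighted sum of gradients is an idea of Nemirovsky and Yudin [16]. The main new ingredients are Lemma 2, which controls the loss of conjugacy, and Lemma 3, which is valid arbitrarily far from the solution.

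Section II describes the methods, Sec. III treats global convergence, and Sec. IV gives the rates for general $B$. Section V contains the example of instability. Exact arithmetic is assumed throughout.

## II. SIMULTANEOUS CONJUGATE-GRADIENT METHODS

We write $\|\cdot\|$ for the Euclidean norm, $(x,y)_B=x^TBy$, and $\|x\|_B=(x,x)_B^{1/2}$. The extreme eigenvalues of $B$ are $b_1\le b_n$, and $K=b_n/b_1$. Set

$$R(x)=\frac{x^TAx}{x^TBx},\qquad g(x)=Ax-R(x)Bx .$$

One *run* of the single-vector iteration FR($m$) starts from $x_0$ with $\|x_0\|_B=1$. For $k=0,\dots,m-1$ it proceeds as follows.

(a) Set $g_k=g(x_k)$. If $g_k=0$, stop and return $x_k$.

(b) Set $\psi_0=g_0$, or, for $k\ge1$,
$$\psi_k=g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,\psi_{k-1}.$$

(c) Minimize $R$ on $\operatorname{span}(x_k,\psi_k)$. If the minimum is attained at $x_k-s\psi_k$ with $0<s<\infty$, *accept* the step and let $x_{k+1}$ be this vector divided by its $B$-norm. Otherwise stop, returning $x_k$ if $k\ge1$ and the normalized minimizer if $k=0$.

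If all steps are accepted, the run returns $x_m$. A run never increases $R$.

The simultaneous method, which we call SIRQIT-CGP (P for projected), is as follows.

(i) Let an $n\times p$ matrix $X$ with $X^TBX=I$ be given, where $p<n$.

(ii) Compute $B$-orthonormal Ritz vectors $y_1,\dots,y_p$ of (1) on $\operatorname{span}(X)$, with Ritz values $\theta_1\le\dots\le\theta_p$.

(iii) For $i=1,\dots,p$, let $\mathcal S_i$ be the $B$-orthogonal complement of $z_1,\dots,z_{i-1},y_{i+1},\dots,y_p$. Obtain $z_i$ by one run of FR($m$) in $\mathcal S_i$, started at $y_i$.

(iv) Set $X=(z_1,\dots,z_p)$ and return to (ii).

We call (ii)–(iv) a *cycle*.

REMARK 1. A run "in $\mathcal S_i$" has the following meaning. Let $\Pi$ be the $B$-orthogonal projector onto $\mathcal S_i$. In (a) and (b), use $\Pi\Pi^Tg_k$ for the vector $g_k$ and $\|\Pi^Tg_k\|$ for its norm.

To analyze this, choose $Q$ of full column rank with $QQ^T=\Pi\Pi^T$. In the coordinates $x=Q\tilde x$, the run is exactly FR($m$) for the pencil $(Q^TAQ,Q^TBQ)$. The eigenvalues of $Q^TBQ$ are the nonzero eigenvalues of $PBP$, where $P=B^{1/2}\Pi B^{-1/2}$ is an orthogonal projector. Its condition number is therefore at most $K$.

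REMARK 2. For $p=1$ this is SIRQIT-CG, with the usual Fletcher-Reeves sign in (b) and the safeguard in (c). For $p>1$, the method of [1] uses unprojected directions and orthonormalizes after each step. Treating the columns in turn, each orthogonal to all the others, is the band-by-band strategy of [4].

REMARK 3. A preconditioner $T=CC^T$ is covered by applying the method to $(C^TAC,C^TBC)$. Then $K$ is the spectral condition number of $TB$. If $A$ is positive definite, one may instead precondition the pencil $(-B,A)$. In that case $K$ is the spectral condition number of $TA$, and the quantity (2) for that pencil is at most $K\lambda_{p+1}/(\lambda_{p+1}-\lambda_j)$, independently of $\lambda_n$.

## III. CONVERGENCE RESULTS

The first two lemmas hold for every $B$. For one run, put

$$\delta_k=R(x_k)-\lambda_1,\qquad H_k=A-R(x_k)B,\qquad w_k=\|g_k\|^{-2},$$
$$q_k=w_k\psi_k,\qquad S_k=\sum_{i\le k}w_i .$$

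After an accepted step, $g_{k+1}$ is orthogonal to the search plane $\operatorname{span}(x_k,q_k)$. Hence

$$q_k=\sum_{i\le k}w_ig_i,\qquad g_k^Tq_k=1,\qquad \|q_k\|^2=S_k . \tag{3}$$

Let $u$ be a $B$-normalized eigenvector for $\lambda_1$, and set $c_k=(u,x_k)_B$. Since $u^Tg_k=-\delta_kc_k$,

$$-u^Tq_k=\sum_{i\le k}w_i\delta_ic_i. \tag{4}$$

We use summation by parts in the form

$$\sum_{i\le k}w_if(\delta_i)=f(\delta_k)S_k+\sum_{i<k}\big[f(\delta_i)-f(\delta_{i+1})\big]S_i. \tag{5}$$

Let $d_k$ be $R(x_k)$ minus the minimum of $R$ on the search plane. Define

$$\sigma_k=-(x_k,q_k)_B,\qquad h_k=q_k+\sigma_kx_k,\qquad \gamma_k=(1+d_k^2\|h_k\|_B^2)^{-1/2},$$
$$a_k=\gamma_kd_k,\qquad \alpha_k=\gamma_k(1-d_k\sigma_k),\qquad \omega_k=d_k(b_nS_k)^{1/2}.$$

Thus $(x_k,h_k)_B=0$, and (3) gives

$$d_k|\sigma_k|\le\omega_k,\qquad d_k\|h_k\|_B\le\omega_k,\qquad 1-\gamma_k\le\omega_k^2/2. \tag{6}$$

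LEMMA 1. *If $g_k\ne0$, then $d_k>0$ and $h_k^T(H_k+d_kB)h_k=1/d_k$. Step $k$ is accepted if and only if $d_k\sigma_k<1$, and then*

$$x_{k+1}=\gamma_k(x_k-d_kh_k)=\alpha_kx_k-a_kq_k. \tag{7}$$

*Proof.* We have $x_k^TH_kx_k=0$ and $x_k^TH_kh_k=1$. If $x=t_1x_k+t_2h_k$ is a minimizer, then $(H_k+d_kB)x$ is orthogonal to $x_k$ and $h_k$. The first condition gives $t_2=-d_kt_1$. The second then gives $d_kh_k^T(H_k+d_kB)h_k=1$. The minimizer is therefore a multiple of $(1-d_k\sigma_k)x_k-d_kq_k$, and the assertions follow. ■

In the linear conjugate-gradient method, consecutive gradients are orthogonal. We measure the failure of this property by

$$\tau_k=\frac{g_k^Tg_{k+1}}{a_k},\qquad L_k=L+2\tau_k,\qquad\text{where } L=b_n(\lambda_n-\lambda_1).$$

Note that $\tau_0=0$. Write $t_+=\max(t,0)$.

LEMMA 2. *If steps $0,\dots,k$ are accepted, then*

$$\|g_k\|^2\le L_kd_k. \tag{8}$$

*If also $k\ge1$, then*

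$$\tau_k\le\alpha_{k-1}\tau_{k-1}+\left[\Big(1-\frac{\gamma_{k-1}^2}{\alpha_{k-1}}\Big)_++\omega_k^2\right]L_k+\frac{\alpha_{k-1}}{\gamma_{k-1}}(g_k,x_{k-1})_B. \tag{9}$$

*Proof.* Let $v$ and $\bar g$ be the parts of $q_{k-1}$ and $g_k$ that are $B$-orthogonal to $x_k$, with $q_{-1}=0$. Then $h_k=v+w_k\bar g$ and $v^Tg_k=0$. Since $g_{k+1}$ is orthogonal to $x_k$ and $h_k$, we have $v^Tg_{k+1}=-w_kg_k^Tg_{k+1}$. By (7),

$$g_{k+1}=\gamma_k(g_k+d_kBx_k)-a_kH_{k+1}h_k .$$

Multiplication by $v^T$ yields

$$w_k\tau_k=v^TH_{k+1}h_k. \tag{10}$$

Now evaluate the quadratic form of $H_{k+1}$ at $h_k-v$. By Lemma 1 and (10),

$$\frac1{d_k}-2w_k\tau_k+v^TH_{k+1}v=w_k^2\,\bar g^TH_{k+1}\bar g\le w_kL .$$

The vector $v$ is zero or lies in the preceding search plane, on which $x_k$ minimizes $R$. Hence $v^TH_{k+1}v\ge v^TH_kv\ge0$, and

$$\frac1{d_k}+v^TH_kv\le w_kL_k. \tag{11}$$

This proves (8).

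Let $k\ge1$, and let primes denote the index $k-1$. Equation (7) gives $v=(\alpha'/a')(x_{k-1}-\gamma'x_k)$. Therefore

$$H_kv=\frac{\alpha'}{a'}\,(g_{k-1}+d'Bx_{k-1}-\gamma'g_k),\qquad v^TH_kv=\frac{\alpha'^2}{\gamma'^2d'} .$$

The right side of (10) equals $v^TH_kv+w_kg_k^TH_kv+d_k(v,h_k)_B$. Substitution gives the identity

$$w_k\tau_k=w_k\alpha'\tau_{k-1}+\Big(1-\frac{\gamma'^2}{\alpha'}\Big)v^TH_kv+d_k(v,h_k)_B+w_k\frac{\alpha'}{\gamma'}(g_k,x_{k-1})_B .$$

Finally, $d_k(v,h_k)_B\le d_kb_nS_k=\omega_k^2/d_k$. Applying (11) to the two middle terms proves (9). ■

For the rest of this section, $B=I$. Then $\sigma_k=-x_k^Tq_{k-1}$, and we use this formula also for the last iterate of a run.

LEMMA 3. *Let $B=I$ and $c_0>0$. Throughout a run, $0=\sigma_0\le\sigma_1\le\cdots$, and*

$$c_k\ge c_0(1+\delta_k\sigma_k). \tag{12}$$

*In particular, the first step is accepted whenever $g_0\neq0$.*

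*Proof.* Inner products of (7) with $q_k$ and $x_{k+1}$ give

$$\sigma_{k+1}=\alpha_k\sigma_k+a_kS_k,\qquad 1=\alpha_k\gamma_k+a_k\sigma_{k+1}. \tag{13}$$

By induction, $\sigma_k\ge0$ and $0<\alpha_k\le\gamma_k\le1$. Since $S_k=\sigma_k^2+\|h_k\|^2$,

$$\sigma_{k+1}=\frac{\sigma_k+d_k\|h_k\|^2}{(1+d_k^2\|h_k\|^2)^{1/2}} .$$

Squaring and using $d_k\sigma_k<1$ shows that $\sigma_{k+1}\ge\sigma_k$.

Assume (12) up to index $k$, so that $c_i\ge c_0$ for $i\le k$. The first equation in (13) implies $\sigma_{k+1}\le\sum_{i\le k}d_iS_i$. Hence, by (4) and (5),

$$-u^Tq_k\ge c_0\Big(\delta_{k+1}S_k+\sum_{i\le k}d_iS_i\Big)\ge c_0(\delta_{k+1}S_k+\sigma_{k+1}). \tag{14}$$

It follows from (7) and (13) that

$$\begin{aligned}
c_{k+1}/c_0&\ge\alpha_k(1+\delta_k\sigma_k)+a_k(\delta_{k+1}S_k+\sigma_{k+1})\\
&\ge(\alpha_k+a_k\sigma_{k+1})+\delta_{k+1}(\alpha_k\sigma_k+a_kS_k)\\
&\ge1+\delta_{k+1}\sigma_{k+1}.\qquad\blacksquare
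\end{aligned}$$

The quantity $\delta_k\sigma_k$ plays two roles. If it is large, (12) shows that the wanted component has grown. If it is small, the next proof shows that little conjugacy has been lost.

Fix $\Delta\ge\l,\lambda_n-\lambda_1$, $0<\varepsilon\le\Delta/2$, and $0<c\le1$. Set

$$\ell=\log\frac{2\Delta}{c\varepsilon},\qquad \vartheta=\min\Big\{\frac17,\ \frac{\varepsilon m^2}{5\Delta\ell}\Big\}.$$

LEMMA 4. *Let $B=I$ and $c_0\ge c$. If a run of* FR($m$) *returns $x_M$ with $\delta_M>\varepsilon$, then either $\delta_M\le\delta_0/2$ or $c_M\ge(1+\vartheta)c_0$.*

*Proof.* We have $g_M\neq0$, because $u^Tg_M=-\delta_Mc_M<0$. If step $M$ was rejected, then $\delta_M\sigma_M\ge d_M\sigma_M\ge1$, and (12) gives the result. By (12) again, it remains to treat the case

$$M=m,\qquad \sum_{k<m}d_k\le\delta_m,\qquad \delta_m\sigma_m<\tfrac17 .$$

By (13), $\alpha_k\gamma_k\ge1-d_k\sigma_m$, so $\prod_{k<m}\alpha_k\gamma_k\ge6/7$. Solving the recurrence for $\sigma_k$ gives

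$$\sigma_m\ge\frac67\sum_{k<m}d_kS_k. \tag{15}$$

In particular,
$$\sum_{k<m}\omega_k^2\le\delta_m\sum_{k<m}d_kS_k<\frac16.$$

The last term of (9) vanishes when $B=I$. Moreover,
$$1-\gamma_{k-1}^2/\alpha_{k-1}\le1-\gamma_{k-1}\le\omega_{k-1}^2/2.$$
Thus $\hat L_k=\max(L,L_k)$ satisfies

$$\hat L_k\le\hat L_{k-1}+(\omega_{k-1}^2+2\omega_k^2)\hat L_k,\qquad \hat L_0=L .$$

It follows that $L_k\le L/(1-3\sum_{i<m}\omega_i^2)\le2\Delta$. By (8), $d_k\ge1/(2\Delta w_k)$ for $k<m$.

By (3) and (14), $S_{m-1}^{1/2}\ge c_0\delta_mS_{m-1}$, so $S_{m-1}\le(c\varepsilon)^{-2}$. Also $\|g_0\|\le\Delta/2$. Consequently

$$\sum_{k<m}\frac{w_k}{S_k}\le1+\log\frac{S_{m-1}}{w_0}\le2\ell .$$

The Cauchy-Schwarz inequality and (15) now give

$$\sigma_m\ge\frac{3}{7\Delta}\sum_{k<m}\frac{S_k}{w_k}\ge\frac{3m^2}{14\Delta\ell}.$$

Hence $\delta_m\sigma_m\ge\vartheta$, and (12) completes the proof. ■

THEOREM 1. *Let $B=I$ and $m\ge1$. Suppose that the unit starting vector $x$ satisfies $|u^Tx|\ge c>0$ for some unit eigenvector $u$ belonging to $\lambda_1$. Apply* FR($m$) *repeatedly, starting each run from the output of the preceding one. Then $R\le\lambda_1+\varepsilon$ after at most*

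$$8m\ell+\frac{5\Delta\ell^2}{\varepsilon m}$$

*line searches. For $m=\lceil(\Delta\ell/\varepsilon)^{1/2}\rceil$, this number is at most $21(\Delta/\varepsilon)^{1/2}\ell^{3/2}$.*

*Proof.* Choose the sign of $u$ so that $u^Tx>0$. By Lemma 3, this component does not decrease from one restart to the next, and it cannot exceed 1. By Lemma 4, the number of runs ending with error greater than $\varepsilon$ is at most

$$\log_2\frac\Delta\varepsilon+\Big(1+\frac1\vartheta\Big)\log\frac1c\le(\ell-\log2)\Big(8+\frac{5\Delta\ell}{\varepsilon m^2}\Big).$$

Add one run and multiply by $m$ to obtain the first bound. For the second, note that the chosen $m$ is at most $2(\Delta\ell/\varepsilon)^{1/2}$. ■

REMARK 4. For a uniformly distributed unit vector, $|u^Tx|\ge\zeta/\sqrt n$ with probability at least $1-\zeta$. The dimension therefore enters only logarithmically. Nondeficiency is necessary, since the iterates remain in the Krylov space of $x$.

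## IV. RATES OF CONVERGENCE

We return to general $B$. Define

$$r_m(\kappa)=\min_{1\le t\le m}\Big(1+\frac{t^2}{4\kappa}\Big)^{-\lfloor m/t\rfloor},$$

where $t$ is an integer. This quantity increases with $\kappa$, and it is at most $2^{-\lfloor m/\lceil2\sqrt\kappa\rceil\rfloor}$.

THEOREM 2. *Suppose that $\Gamma=\lambda_2-\lambda_1>0$, and put $\kappa=K(\lambda_n-\lambda_1)/\Gamma$. Assume that*

$$\delta_0\le10^{-4}\,\Gamma/K .$$

*Then, for every $m$,* FR($m$) *accepts all its steps unless it terminates at an eigenvector for $\lambda_1$. Its iterates satisfy*

$$\delta_l\le\frac{\delta_k}{1+(l-k)^2/(4\kappa)}\qquad(k\le l) \tag{16}$$

*and*

$$\|x_l-x_0\|_B^2\le9K(\delta_0-\delta_l)/\Gamma. \tag{17}$$

*In particular, the returned vector has eigenvalue error at most $r_m(\kappa)\delta_0$.*

For a block with Ritz values $\theta_i$, put
$$e_j=\sum_{i\le j}(\theta_i-\lambda_i).$$
Let $e_j^+$ denote the same quantity after one cycle. Each replacement in (iii) preserves $B$-orthonormality and does not increase the sum of the Rayleigh quotients. Hence $e_p^+\le e_p$.

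THEOREM 3. *Let $1\le j\le p<n$ and $\lambda_j<\lambda_{j+1}$. Assume that*

$$\xi:=e_p\max\Big\{\frac1{\lambda_{j+1}-\lambda_j},\ \frac K{\lambda_{p+1}-\lambda_j}\Big\}\le10^{-5}. \tag{18}$$

*Then, for every $m\geq 1$, one cycle of* SIRQIT-CGP *gives*

$$e_j^+\le\big[r+50\,\xi(1-r)\big]e_j,\qquad r=r_m(2\kappa_j). \tag{19}$$

*Condition* (18) *persists in all later cycles. If $m\ge3\sqrt{\kappa_j}$, each cycle reduces $e_j$ by at least one half.*

For $j=p$, the only gap that occurs is $\lambda_{p+1}-\lambda_p$. The wanted eigenvalues may be multiple or arbitrarily clustered. For $j<p$, the gap $\lambda_{j+1}-\lambda_j$ restricts the neighborhood but not the number of steps needed to halve the error, and $\lambda_p=\lambda_{p+1}$ is allowed.

We first prove a lemma for Theorem 2. Put

$$\mu=b_1\Gamma,\qquad \eta_k=(K\delta_k/\Gamma)^{1/2}.$$

Then $\kappa=L/\mu$ and $\eta_0\le0.01$.

LEMMA 5. *Under the hypotheses of Theorem 2, whenever $g_k\neq0$, step $k$ is accepted and*

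$$\delta_kS_k\le2/\mu,\qquad \omega_k\le3(\eta_k-\eta_{k+1}). \tag{20}$$

*Proof.* The first inequality implies $\omega_k\le\sqrt2\,\eta_k<1$, so the step is accepted by (6) and Lemma 1. It also implies the second inequality, because

$$\omega_k\le\sqrt2\,\frac{\eta_kd_k}{\delta_k},\qquad \frac{\eta_kd_k}{\delta_k}\le2(\eta_k-\eta_{k+1}). \tag{21}$$

We prove the first inequality by induction, assuming (20) for all smaller indices.

Choose the sign of $u$ so that $c_0>0$. Expansion in eigenvectors gives $c_i^2\ge1-\delta_i/\Gamma$. By (6) and (7), $\|x_{i+1}-x_i\|_B\le\omega_i$, so the total displacement up to index $k$ is at most $0.03$. Hence $c_i>0$ for $i\le k$, and

$$c_i\ge1-\delta_i/\Gamma,\qquad \|x_k-u\|^2\le\frac{2(1-c_k^2)}{b_1(1+c_k)}\le\frac{1.01\,\delta_k}{\mu}.$$

Use (4) and (5) with $f(t)=t-t^2/\Gamma$ to obtain

$$-u^Tq_k\ge(1-\eta_k^2)\delta_kS_k+\sum_{i<k}(1-2\eta_i^2)d_iS_i .$$

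On the other hand, (3) and (7) give $x_{i+1}^Tq_{i+1}=\alpha_ix_i^Tq_i-a_iS_i$. Here $x_0^Tq_0=0$, $a_i\le d_i$, and

$$\prod_{i<l<k}\alpha_l\le\prod_{i<l<k}(1+\omega_l)\le \exp(3\eta_i)\le1+4\eta_i .$$

Therefore

$$x_k^Tq_k\ge-\sum_{i<k}(1+4\eta_i)d_iS_i .$$

When the two bounds are added, the leading sums cancel. By the induction hypothesis and (21),

$$0.99\,\delta_kS_k\le\|x_k-u\|S_k^{1/2}+5\sum_{i<k}\eta_id_iS_i\le\|x_k-u\|S_k^{1/2}+\frac{20\eta_0}\mu .$$

Thus $t=\mu\delta_kS_k$ satisfies $0.99t\le(1.01t)^{1/2}+0.2$, which forces $t\le2$. ■

*Proof of Theorem 2.* A vanishing gradient implies $\delta_k=0$, since $R(x_k)<\lambda_2$. Otherwise Lemma 5 allows the run to continue, so we may regard $m$ as arbitrarily large. Summing (20) gives $\|x_l-x_0\|_B\le3(\eta_0-\eta_l)$, which implies (17).

Suppose that $L_i\le2L$ for all $i<l$, and that $\delta_l>0$. For $k<l$, (8) and (20) yield

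$$\frac2{\mu\delta_l}\ge S_l\ge\frac1{2L}\sum_{i=k}^{l-1}\frac1{d_i}\ge\frac{(l-k)^2}{2L(\delta_k-\delta_l)} .$$

This is (16). Since $L_0=L$, it remains to show that $L_l\le2L$ as well.

Let $t=\lceil(12\kappa)^{1/2}\rceil\le4.5\sqrt\kappa$. The part of (16) already proved gives $\delta_{st}\le4^{-s}\delta_0$ for integers $s\ge0$ with $st\le l$. Apply the Cauchy-Schwarz inequality to groups of $t$ terms. Since $b_n\delta_0=\eta_0^2L/\kappa$, we obtain

$$\sum_{i\le l}(b_nd_i)^{1/2}\le2(tb_n\delta_0)^{1/2}\le4.3\,\eta_0L^{1/2}. \tag{22}$$

Put $L_*=\max(2L,L_l)$. By (6) and (8), for $1\le i\le l$,

$$1-\frac{\gamma_{i-1}^2}{\alpha_{i-1}}\le2\omega_{i-1},\qquad \frac{\alpha_{i-1}}{\gamma_{i-1}}(g_i,x_{i-1})_B\le1.03\,(b_nd_iL_*)^{1/2}.$$

Every product of consecutive $\alpha_i$ is at most $\exp(0.03)$. Solving (9) with $\tau_0=0$, and using (20) and (22), gives

$$\tau_l\le \exp(0.03)\,(6.1+1.03\cdot4.3)\,\eta_0L_*\le0.11L_* .$$

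Hence $L_l\le L+0.22\max(2L,L_l)$, which implies $L_l\le2L$. ■

The next two lemmas concern only subspaces and Rayleigh quotients. In them we make the substitution $x\mapsto B^{1/2}x$, so that orthogonality is Euclidean, and we again write $A$ for the transformed matrix.

Assume (18). Write $e=e_p$, which we may take to be positive, and $\mathcal Y=\operatorname{span}(y_1,\dots,y_p)$. For $i\le j$, set

$$\nu=\lambda_{p+1}-e,\qquad \Gamma_i=\nu-\theta_i .$$

Because $\lambda_i\le\theta_i\le\lambda_i+e$,

$$\Gamma_i\ge(1-2\xi)(\lambda_{p+1}-\lambda_i),\qquad Ke/\Gamma_i\le1.01\,\xi. \tag{23}$$

For $v\perp\mathcal Y$ and $y\in\mathcal Y$, write

$$[v]_i^2=v^T(A-\theta_iI)v,\qquad N_i(y)=y^T(\theta_iI-A)y .$$

LEMMA 6. *For $i\le j$, $v\perp\mathcal Y$, and $y\in\mathcal Y$, we have $[v]_i^2\ge\Gamma_i\|v\|^2$ and*

$$|v^TAy|\le\sqrt e\,[v]_i\Big(3\|y\|+\big(N_i(y)_+/\Gamma_i\big)^{1/2}\Big). \tag{24}$$

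*Proof.* Split $A-\lambda_{p+1}I=A_+-A_-$ into its positive and negative parts. If $P$ is the orthogonal projector onto $\mathcal Y$, then

$$e=\operatorname{tr}(PA_+)+\operatorname{tr}\big((I-P)A_-\big).$$

Hence $y^TA_+y\le e\|y\|^2$ and $v^TA_-v\le e\|v\|^2$. These imply

$$0\le v^TA_+v\le[v]_i^2-\Gamma_i\|v\|^2,\qquad y^TA_-y\le N_i(y)+(\Gamma_i+2e)\|y\|^2 .$$

Now write $v^TAy=v^TA_+y-v^TA_-y$. Apply the Cauchy-Schwarz inequality to each term, and use (23). ■

Define

$$G_i=\max_{v\perp\mathcal Y}\big(-2v^TAy_i-[v]_i^2\big).$$

The maximizer $v_i$ satisfies $-v_i^TAy_i=[v_i]_i^2=G_i$. Also $|v^TAy_i|\le G_i^{1/2}[v]_i$ for all $v\perp\mathcal Y$. By (24), $G_i\le9e$.

LEMMA 7. $\displaystyle\sum_{i\le j}G_i\ge(1-10\xi)\,e_j$.

*Proof.* Let $Y=(y_1,\dots,y_j)$ and $D=\operatorname{diag}(\theta_1,\dots,\theta_j)$. Any $z\perp Y$ can be written $z=v+y$, with $v\perp\mathcal Y$ and $y\in\operatorname{span}(y_{j+1},\dots,y_p)$. For $i\le j$, (24) gives

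$$\begin{aligned}
z^T(A-\theta_iI)z&\ge[v]_i^2-6\sqrt e\,[v]_i\|y\|+(\lambda_{j+1}-\lambda_j-e)\|y\|^2\\
&\ge(1-10\xi)[v]_i^2 .
\end{aligned}$$

In particular, $A-\theta_jI$ is nonnegative on $Y^\perp$. Since $z^TAy_i=v^TAy_i$, we also have

$$-2z^TAy_i-z^T(A-\theta_iI)z\le\frac{G_i}{1-10\xi}. \tag{25}$$

By the polar decomposition, the invariant subspace belonging to $\lambda_1,\dots,\lambda_j$ has an orthonormal basis $YC+V$. Here $Y^TV=0$, $C$ is symmetric, and $C^2=I-V^TV$. Taking the trace of $A$ in this basis gives

$$e_j=-2\operatorname{tr}(Y^TAVC)-F(V),$$

where

$$F(V)=\operatorname{tr}\big(V^T(A-\theta_jI)V\big)+\operatorname{tr}\big((\theta_jI-D)V^TV\big).$$

Neither term of $F$ increases when $V$ is replaced by $VC$, because $C^2\le I$ and $C$ commutes with $V^TV$. Thus $e_j\le-2\operatorname{tr}(Y^TAVC)-F(VC)$. Apply (25) to the $i$th column of $VC$, and sum over $i$. ■

*Proof of Theorem 3.* Fix $i\le j$, and let $\beta_i=\theta_i-\min_{\mathcal S_i}R$.

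We first check that Theorem 2 applies in $\mathcal S_i$. Before column $i$ is replaced, the Rayleigh quotients of the $p$ current columns sum to at most $\lambda_1+\dots+\lambda_p+e$. Ky Fan's trace principle has two consequences. First, $\beta_i\le e$. Second, $R\ge\nu$ on the complement of the current columns, which has codimension one in $\mathcal S_i$.

The problem restricted to $\mathcal S_i$ therefore has lowest gap at least $\Gamma_i$ and spread at most $\lambda_n-\lambda_i+e$. By (23) and Remark 1, it satisfies the hypotheses of Theorem 2 with $\kappa\le2\kappa_i\le2\kappa_j$. Hence

$$\theta_i-R(z_i)\ge(1-r)\beta_i. \tag{26}$$

The decreases $\theta_i-R(z_i)$ sum to at most $e$. Thus (17) and (23) give

$$\sum_{i\le j}\|z_i-y_i\|_B^2\le10\xi. \tag{27}$$

Next we bound $\beta_i$ from below, in the coordinates of Lemmas 6 and 7. Let $Y'=(y_1,\dots,y_{i-1})$ and $Z'=(z_1,\dots,z_{i-1})$. Put

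$$y=-Y'(Z'^TY')^{-1}Z'^Tv_i,$$

with $y=0$ if $i=1$. By (27), the inverse exists. Since $Z'^Tv_i=(Z'-Y')^Tv_i$, we also have $\|y\|\le3.2\sqrt\xi\,\|v_i\|$.

The vector $x=y_i+v_i+y$ belongs to $\mathcal S_i$. We have $N_i(y)\ge0$ and $\|v_i\|^2\le G_i/\Gamma_i$. Using (24), maximizing over the value of $N_i(y)$, and then using (23), we obtain

$$\begin{aligned}
x^T(A-\theta_iI)x&=-G_i+2v_i^TAy-N_i(y)\\
&\le-G_i+6(eG_i)^{1/2}\|y\|+eG_i/\Gamma_i\\
&\le-(1-21\xi)G_i .
\end{aligned}$$

Since $G_i\le9e$, we have $\|x\|^2\le1+10\xi$. It follows that $\beta_i\ge(1-31\xi)G_i$.

Ky Fan's principle, (26), and Lemma 7 now give

$$e_j^+\le\sum_{i\le j}\big(R(z_i)-\lambda_i\big)\le e_j-(1-r)(1-41\xi)e_j .$$

This proves (19). Condition (18) persists because $e_p^+\le e_p$. Finally, $m\ge3\sqrt{\kappa_j}$ implies $r\le8/17$, and then the factor in (19) is less than $1/2$. ■

For $B=I$, Theorem 1 supplies a starting block for Theorem 3.

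COROLLARY 1. *Let $B=I$, $\Gamma=\lambda_{p+1}-\lambda_p>0$, $\Delta=\lambda_n-\lambda_1$, and $0<\zeta<1$. Construct the starting block one column at a time. Draw each column uniformly from the unit sphere orthogonal to its predecessors. Improve it in that subspace as in Theorem 1, with tolerance $10^{-5}\Gamma/p$, $c=\zeta/(p\sqrt n)$, and the restart period given there. Then apply* SIRQIT-CGP *with $m=\lceil3\sqrt{\kappa_p}\,\rceil$.*

*With probability at least $1-\zeta$, $\theta_i\to\lambda_i$ for every $i\le p$, and for $0<\varepsilon<\Gamma$ the number of line searches per column needed to reach $e_p\le\varepsilon$ is*

$$O\left(\Big(\frac{p\Delta}\Gamma\Big)^{1/2}\log^{3/2}\frac{np\Delta}{\zeta\Gamma}+\Big(\frac\Delta\Gamma\Big)^{1/2}\log\frac\Gamma\varepsilon\right).$$

*The implied constant is absolute.*

*Proof.* Apply Remark 4 to each column, conditionally on its predecessors. With probability at least $1-\zeta$, all $p$ starts satisfy the hypothesis of Theorem 1. The minimum of $R$ on a subspace of codimension $i-1$ is at most $\lambda_i$. The starting block therefore has $e_p\le10^{-5}\Gamma$, and Theorem 3 applies with $j=p$. ■

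## V. THE NEED FOR PROJECTION

It is argued in [1, Sec. V] that, near the solution, the directions need not be $B$-orthogonalized. The following example shows that omitting this step can cause instability, however close $K>1$ is to 1.

EXAMPLE. Let $0<t<1$, $p=2$, and

$$B=\begin{pmatrix}1&0&t\\0&1&0\\t&0&1\end{pmatrix},\qquad \Lambda=\operatorname{diag}(-2t^{-2},0,1),\qquad A=B^{1/2}\Lambda B^{1/2}.$$

Then $K=(1+t)/(1-t)$. In the coordinates $\hat x=B^{1/2}x$, the function $R$ is the Rayleigh quotient of $\Lambda$, and the unprojected gradient direction is $B(\Lambda-R(x)I)\hat x$.

Take the Ritz vectors $\hat y_1=(1,0,0)^T$ and $\hat y_2=(0,\cos\phi,\sin\phi)^T$. They approach the solution as $\phi\to0$, and the first is already exact. The first search direction for the second column is parallel to $(t\cos\phi,-\sin\phi,\cos\phi)^T$.

As $\phi\to0$, the search plane tends to the span of $(0,1,0)^T$ and $(t,0,1)^T$. These two vectors are orthogonal and $\Lambda$-orthogonal, with Rayleigh quotients $0$ and $-1/(1+t^2)$. The exact line search therefore selects a direction tending to that of $(t,0,1)^T$. After orthonormalization against $\hat y_1$, the second column tends to $\pm(0,0,1)^T$.

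Thus one step of the original SIRQIT-CG, from starts arbitrarily near the solution, moves the second Ritz value arbitrarily near the *largest* eigenvalue. With the projection in (iii), the sum of the Ritz values cannot increase.

Three questions remain. We have no global theorem for general $B$. We do not know whether $\ell^{3/2}$ in Theorem 1 can be replaced by $\ell$. Nor do we know whether the factor $1/K$ in the neighborhoods of Theorems 2 and 3 is necessary.
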